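# When Confounded Data Beat a Randomized Trial: Efficient Instrumental Variable Estimation of Distributional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under rank similarity, an instrumental variable (IV) identifies the interventional cumulative distribution functions (CDFs) of a binary treatment, because the rank of the response is uniform and independent of the instrument. IV quantile regression (IVQR) uses this restriction one quantile at a time. We determine how much information the whole restriction contains. For an arbitrary instrument, and without smoothness of the CDFs, we derive the semiparametric efficiency bound and construct an estimator that attains it. The bound involves the Green's function of a Schrödinger operator, whose potential measures how fast the first stage changes shape with the rank. Optimally instrumented IVQR is efficient only if this shape is constant, and it can lose an unbounded factor otherwise. Confounding is therefore a source of information, and an IV study can be more precise than a randomized trial of the same size. If units select treatment by comparing their rank with a continuously distributed threshold set by the instrument, both CDFs can be estimated, to first order, as if both potential outcomes of every unit were observed. If the threshold is monotone in the instrument, the minimax rate for the Doksum causal effect is exactly $n^{-5/8}$, compared with $n^{-1/2}$ in a trial.

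## 1 Introduction

A treatment can change the spread and the tails of a response as well as its mean. When the treatment is confounded, these changes can still be identified from an instrument $Z$, provided that treatment does not systematically reorder the units. Under this assumption of rank similarity, the rank of the observed response in its interventional distribution is uniform and independent of $Z$.

IVQR (Chernozhukov and Hansen, 2005, 2006) uses this fact separately at each quantile. Its usual efficiency benchmark is the bound of Chamberlain (1987) for a single conditional moment restriction; see Kaplan and Sun (2017). For binary instruments, Vuong and Xu (2017) identify the map between the two potential outcomes, and Wüthrich (2019) and Feng et al. (2020) give root-$n$ consistent estimators. Kook and Pfister (2024) instead fit both CDFs at once, penalizing non-uniformity of the ranks and their dependence on $Z$. They prove that their estimator, DIVE, is consistent in a finite-dimensional family, find it more stable than IVQR in applications, and leave confidence intervals open. Their proposal raises a basic question: what can be gained from full independence?

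The closest efficiency results concern other models. Poirier (2017) treats finite-dimensional parameters under independence restrictions. Chen et al. (2017) show that pooling quantiles helps in exogenous linear quantile regression. They describe the efficient score for all quantiles by a variational problem, and attain the bound for a fixed finite set of quantiles. To our knowledge, the bound for the nonparametric IV model has not been found.

We derive this bound (Theorem 1) and attain it with an estimator that also yields confidence intervals (Theorem 2). The answer reverses the usual ordering of designs. For comparing the two treatments at a given rank, IVQR is never more precise than a balanced randomized trial, whereas the efficient estimator can be more precise by any factor. Under threshold selection the bound for this comparison is zero, and we determine the exact minimax rate (Theorem 3).

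Section 2 introduces the model. Section 3 gives the bound and compares it with IVQR and randomized trials. Section 4 constructs the efficient estimator, Section 5 treats threshold selection, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Distributional causal effects

**Setting 1 (Distributional IV model).** Let $(Z,D,Y)\sim P$ take values in $\mathbb R^{d_Z}\times\{0,1\}\times\mathbb R$. There are continuous CDFs $F_0^*,F_1^*$ such that
$$U:=F_D^*(Y)\sim\mathrm{Uniform}(0,1)\quad\text{and}\quad U\text{ is independent of }Z.$$
We observe $n$ independent copies of $(Z,D,Y)$.

Rank similarity implies Setting 1 with $F_d^*$ the CDF of $Y$ under $\mathrm{do}(D=d)$; see Theorem 1 of Chernozhukov and Hansen (2005). Kook and Pfister (2024) call $U$ the iPIT residual. Let $Q_d^*$ be the quantile function of $F_d^*$. Since $U$ has no atoms, $Y=Q_D^*(U)$ almost surely. Hence every law in Setting 1 arises from a rank invariant model with hidden confounder $U$ and potential outcomes $Q_0^*(U),Q_1^*(U)$.

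**Definition 1 (Causal effects).** The *distributional causal effect* is $\mathrm{DCE}(y):=F_1^*(y)-F_0^*(y)$. The *Doksum causal effect* is $T(y)-y$, where $T:=Q_0^*\circ F_1^*$ (Doksum, 1974). A *matched contrast at rank $u$* is a parameter $F_1^*(y_1)-F_0^*(y_0)$, for fixed $y_0,y_1$ that satisfy $F_0^*(y_0)=F_1^*(y_1)=u$ under $P$.

Under rank invariance, $T(y)$ is the response that a treated unit with response $y$ would have had without treatment. Estimating $T(y_1)$ amounts to finding the $y_0$ at which the contrast vanishes. The variance of the matched contrast thus measures the precision of the Doksum effect on the rank scale.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_Z)$, $\mathbb P_n$ for the sample mean, and $\xi_u:=\mathbb 1(U\le u)-u$.

## 3 The efficiency bound

### 3.1 Assumptions

The *first stage at rank $u$* is $p_u(z):=P(D=1\mid U=u,Z=z)$. Let $\bar p_u$ and $\sigma_u$ be the mean and standard deviation of $p_u(Z)$.

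**Assumption 1 (Continuity).** There are $K_0<\infty$ and $\alpha\in(0,1]$ such that $\|p_u-p_v\|\le K_0|u-v|^\alpha$ for all $u,v\in[0,1]$.

**Assumption 2 (Relevance).** For all $u\in(0,1)$, $\sigma_u>0$.

Assumption 1 allows $p_u(z)$ to jump in $u$ for each $z$. Assumption 2 says that $D$ and $Z$ are dependent at every rank, and the dependence may fade arbitrarily fast in the tails. We denote by $\mathcal P$ the set of laws in Setting 1 that satisfy both assumptions.

### 3.2 Efficiency result

**Definition 2 (Shape, rotation and Green's function).** The *shape* of the first stage is the unit vector
$$e_u:=(p_u-\bar p_u)/\sigma_u\in L^2(P_Z).$$
Let $\Omega\subseteq(0,1)$ be the largest open set on which $u\mapsto e_u$ is locally $H^1$, that is, absolutely continuous with square integrable derivative. The *rotation* is $\omega(u):=\|e_u'\|$. Let $\mathcal H$ be the completion of $C_c^\infty(\Omega)$ under the squared norm
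$$\mathcal E(\gamma):=\int_\Omega\big(\gamma'(u)^2+\omega(u)^2\gamma(u)^2\big)\,du,$$
and let $G$ be its reproducing kernel.

The elements of $\mathcal H$ are continuous functions on $[0,1]$ that vanish outside $\Omega$. Thus $G$ is the Dirichlet Green's function of $-d^2/du^2+\omega^2$ on $\Omega$, extended by zero, and
$$G(u,u)=\sup\{\gamma(u)^2:\gamma\in C_c^\infty(\Omega),\ \mathcal E(\gamma)\le1\}.\tag{1}$$
Since $\langle e_u,e_u'\rangle=0$, the map
$$\gamma\mapsto s_\gamma:=\gamma'(U)e_U(Z)+\gamma(U)e_U'(Z)$$
is an isometry from $\mathcal H$ into $L^2(P)$. We put $\chi_u:=s_{G(\cdot,u)}$.

**Theorem 1 (Efficiency bound).** Let $P\in\mathcal P$. Then $F_0^*$ and $F_1^*$ are determined by $P$. If $u=F_d^*(y)\in(0,1)$, the parameter $F_d^*(y)$ is pathwise differentiable in $\mathcal P$, with efficient influence function
$$\mathrm{IF}_{d,u}=\xi_u+\frac{d-\bar p_u}{\sigma_u}\,\chi_u .$$
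In particular, no regular estimator of finitely many such values has a smaller asymptotic covariance than
$$\mathbb E[\mathrm{IF}_{d,u}\mathrm{IF}_{d',v}]=u\wedge v-uv+\frac{(d-\bar p_u)(d'-\bar p_v)}{\sigma_u\sigma_v}\,G(u,v).\tag{2}$$

The proof is in Appendix A.1. The term $u\wedge v-uv$ would remain if all ranks were known up to a common monotone transformation. The last term is the price of aligning the treated with the untreated.

To see why rotation lowers this price, suppose that the groups are misaligned by $\gamma(u)/\sigma_u$ at rank $u$. To first order, the conditional CDF of the residual then depends on $Z$ through $\gamma(u)e_u(Z)$, and its density depends on $Z$ through $\gamma'e+\gamma e'$. If $e$ is constant, the density reveals only changes in the misalignment. If $e$ rotates, it reveals the misalignment itself.

### 3.3 Relation to IVQR and to randomized trials

The optimal instruments for IVQR at quantile $u$ span $\{1,p_u\}$. On the rank scale they give the influence function $\xi_u+(d-\bar p_u)\xi_ue_u(Z)/\sigma_u$. Its variance is (2) with $u(1-u)$ in place of $G(u,u)$.

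**Proposition 1 (Value of independence).** Let $P\in\mathcal P$ and $u\in(0,1)$.

1. $G(u,u)\le u(1-u)$, with equality if and only if $v\mapsto e_v$ is constant on $(0,1)$.
2. If $\omega\ge\theta>0$ almost everywhere on $\Omega$, then $G(u,u)\le1/(2\theta)$.
3. $G(u,u)=0$ if and only if $u\notin\Omega$.
4. Let $P_k\in\mathcal P$ have the same law of $Z$ as $P$, and let their first stages converge to $p_v$ in $L^2(P_Z)$ for each $v\in(0,1)$. Then $\limsup_kG_k(u,u)\le G(u,u)$.

The proof is in Appendix A.2. The shape is constant when there is no confounding, and also when $Z$ is binary. Both applications of Kook and Pfister (2024) use binary instruments, so the stability they observe is not a first-order gain from independence.

A randomized trial is the case $Z=D$. Since $\sigma_u^2\le1/4$, the asymptotic variances of the matched contrast compare as follows.

| Design and method | Variance |
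|---|---|
| Randomized trial with $P(D=1)=\pi$ | $u(1-u)/(\pi(1-\pi))\ge4u(1-u)$ |
| IV study, optimally instrumented IVQR | $u(1-u)/\sigma_u^2\ge4u(1-u)$ |
| IV study, efficient estimator | $G(u,u)/\sigma_u^2$ |

**Example 1 (Three instrument values).** Let $Z$ be uniform on $\{0,1,2\}$ and $p_u(z)=\frac12+\frac14\cos(2\pi z/3-\theta u)$, with $\theta>0$. Then $\sigma_u^2=1/32$ and $\omega=\theta$. The IVQR variance is $32u(1-u)$ for every $\theta$, while the efficient variance is at most $16/\theta$.

**Example 2 (Threshold selection).** Let $D=\mathbb 1(U\le c(Z))$, where $c(Z)$ has a density on $[0,1]$ that is bounded and bounded away from zero. Then $\|p_u-p_v\|^2\asymp|u-v|$ and $P\in\mathcal P$. The functions $\bar p$ and $\sigma$ are locally Lipschitz on $(0,1)$. If $e$ were $H^1$ on an interval, then $p$ would be too, and its squared increments over finer and finer partitions would sum to zero in the limit. They do not, so $\Omega=\emptyset$ and $G=0$.

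Noisy thresholds approach this case. Let $D=\mathbb 1(a(Z+H)\ge N_D)$ and $U=\operatorname{expit}(H)$, with $Z,H,N_D$ independent standard logistic and $a>1$. Three of the four simulation scenarios of Kook and Pfister (2024) have this form with $a=4$. As $a\to\infty$, the first stage converges to a threshold rule with the treatment labels exchanged. By Proposition 1, the efficient variance of the matched contrast tends to zero.

## 4 Efficient distributional IV estimator

The estimator first aligns the two treatment groups roughly, as DIVE does. It then makes a one-step correction and removes the part of the error that can be predicted from overidentifying restrictions. The last idea is classical for finitely many restrictions (Brown and Newey, 1998). We write the restrictions as $2\times2$ determinants. These vanish where the instrument is weak, which makes tail conditions unnecessary.

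Fix functions $\psi_1,\psi_2,\ldots$ with $\sum_l\|\psi_l\|_\infty\le1$ that, together with the constants, span a dense subspace of $L^2(P_Z)$. One choice for every $P_Z$ is $\psi_l(z)=2^{-l}\mathbb 1(z\le q_l)$, where $(q_l)$ enumerates $\mathbb Q^{d_Z}$. Let $(t_j)=(\frac12,\frac14,\frac34,\frac18,\ldots)$ enumerate the dyadic rationals in $(0,1)$, and put
$$L:=\lceil\log n\rceil,\qquad h:=e^{-\sqrt{\log n}},\qquad\psi:=(\psi_1,\ldots,\psi_L)^\top,\qquad\hat\psi:=\psi(Z)-\mathbb P_n\psi .$$

**Definition 3 (Efficient estimator).**

1. *Alignment.* Consider the orderings of the $n$ units that list each treatment group in increasing order of $Y$. Choose one that minimizes the largest Euclidean norm of a partial sum of the $\hat\psi_i$. Let $\tilde U_i$ be the position of unit $i$ divided by $n+1$. Let $\tilde F_0,\tilde F_1$ be continuous, strictly increasing CDFs with $\tilde F_{D_i}(Y_i)=\tilde U_i$.
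2. *First stage.* For $\tau\in(0,1)$, put $\hat\xi_\tau:=\mathbb 1(\tilde U\le\tau)-\tau$ and
$$\hat p_\tau:=\tfrac1{2h}\mathbb P_n[\mathbb 1(|\tilde U-\tau|\le h)D],\qquad\hat J_\tau:=\tfrac1{2h}\mathbb P_n[\mathbb 1(|\tilde U-\tau|\le h)D\hat\psi].$$
3. *Restrictions.* Put $\hat f_\tau:=\hat\xi_\tau\hat J_\tau^\top\hat\psi/|\hat J_\tau|^2$, with $0/0:=0$. Let $\hat r$ be the vector with entries
$$\hat r_{jkl}:=\hat\xi_{t_j}\big(\hat J_{t_j,k}\hat\psi_l-\hat J_{t_j,l}\hat\psi_k\big),\qquad j,k,l\le L.$$
4. *Correction.* Let $\hat\beta_\tau$ minimize $\mathbb P_n(\hat f_\tau-\beta^\top\hat r)^2+|\beta|^2/L$, and put $\hat\varepsilon_\tau:=\hat f_\tau-\hat\beta_\tau^\top\hat r$. With $\tau=\tilde F_d(y)$, define
$$\hat F_d(y):=\tau+(d-\hat p_\tau)\,\mathbb P_n\hat\varepsilon_\tau,\qquad\widehat{\mathrm{IF}}_{d,y}:=\hat\xi_\tau+(d-\hat p_\tau)\hat\varepsilon_\tau .$$

**Theorem 2 (Attainment).** Let $P\in\mathcal P$, let $I\subset(0,1)$ be a compact interval, and write $u=F_d^*(y)$.

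1. For fixed $(d,y)$ with $u\in(0,1)$,
$$\hat F_d(y)-F_d^*(y)=\mathbb P_n\mathrm{IF}_{d,u}+o_P(n^{-1/2}),\qquad\mathbb P_n(\widehat{\mathrm{IF}}_{d,y}-\mathrm{IF}_{d,u})^2=o_P(1).$$
In particular, $\hat F_d(y)$ is regular and efficient.
2. In the space of bounded functions on $\{(d,y):u\in I\}$,
$$\sqrt n\big(\hat F_d(y)-F_d^*(y)\big)\rightsquigarrow\mathbb B(u)+\frac{d-\bar p_u}{\sigma_u}\Gamma(u),$$
where $\mathbb B$ is a Brownian bridge and $\Gamma$ is an independent centered Gaussian process with covariance $G$.
3. If $I\cap\Omega=\emptyset$, then uniformly over the same set,
$$\hat F_d(y)=\frac1n\sum_{i=1}^n\mathbb 1\big(Q_d^*(U_i)\le y\big)+o_P(n^{-1/2}).$$

The proof is in Appendix A.3. By part 1,
$$\hat F_1(y)-\hat F_0(y)\pm1.96\,\big(\mathbb P_n(\widehat{\mathrm{IF}}_{1,y}-\widehat{\mathrm{IF}}_{0,y})^2/n\big)^{1/2}$$
is an asymptotic 95% confidence interval for $\mathrm{DCE}(y)$, whenever both CDF values lie in $(0,1)$ and the limiting variance is positive. Part 3 applies to Example 2. There, under rank invariance, the estimator matches the empirical CDFs of all $2n$ potential outcomes, half of which are unobserved.

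### 4.1 Computational details

An ordering in the first step is a monotone path through a lattice whose sides are the two group sizes. Each partial sum depends only on the current lattice point, so dynamic programming finds the optimum in $O(n^2L)$ operations. The other steps are averages and ridge regressions with a common design matrix. None of them requires knowledge of $\alpha$, $K_0$ or $\Omega$.

## 5 Minimax rate under threshold selection

In Example 2 the root-$n$ theory assigns variance zero to the matched contrast. We now find the correct rate.

**Setting 2 (Monotone threshold selection).** Fix $y\in\mathbb R$ and $B\ge2$. Let $\mathcal T$ be the set of laws in Setting 1 with real $Z$ such that:

- $D=\mathbb 1(U\le c(Z))$ for an unknown nondecreasing function $c$;
- $C:=c(Z)$ has a density on $[0,1]$ with values in $[1/B,B]$;
- $F_1^*(y)\in[1/B,1-1/B]$.

This covers the rank invariant Roy model in which the gain from treatment is monotone in the rank and the instrument determines the cost. The CDFs are only assumed continuous.

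Near the rank $F_1^*(y)$, units with small $Z$ are all untreated and units with large $Z$ are all treated. These two groups give an estimate of each CDF whose error is of order $n^{-1/2}$ but locally almost constant. We find the difference between the two errors by measuring the same thresholds on both scales.

**Definition 4 (Record estimator).** Sort the sample by $Z$ and put $m:=\lceil n^{3/4}\rceil$. Let $k$ be the first index with $D_k=1$ and $Y_k>y$, and let $i_\pm:=(\lfloor k/m\rfloor\pm2)m$. Define
$$R_0(t):=1-\frac{\#\{i\le i_-:D_i=0,Y_i>t\}}{i_-},\qquad R_1(t):=\frac{\#\{i>i_+:D_i=1,Y_i\le t\}}{n-i_+}.$$
With $\overline Y_i:=\max\{Y_l:l<i,D_l=1\}$ and $\underline Y_i:=\min\{Y_l:l>i,D_l=0\}$, put
$$A_1:=\frac1{4m}\sum_{i_-<i\le i_+}\big[R_1(\overline Y_i)+\mathbb 1(D_i=1,Y_i>\overline Y_i)\big],$$
$$A_0:=\frac1{4m}\sum_{i_-<i\le i_+}\big[R_0(\underline Y_i)-\mathbb 1(D_i=0,Y_i<\underline Y_i)\big].$$
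The estimator of $T(y)$ is $\hat T:=\inf\{t:R_0(t)-A_0\ge R_1(y)-A_1\}$. If any quantity is undefined, set $\hat T:=y$.

Counting records to remove the bias of a monotone boundary estimate is an idea of Reiß and Selk (2017), who estimate integrals of a boundary on a known scale.

**Theorem 3 (Minimax rate).** The record estimator satisfies
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal T}P\big(|F_0^*(\hat T)-F_1^*(y)|>Mn^{-5/8}\big)=0 .$$
Conversely, there is $\kappa_0>0$ such that, with the infimum taken over all estimators,
$$\liminf_{n\to\infty}\inf_{\tilde T}\sup_{P\in\mathcal T}P\big(|F_0^*(\tilde T)-F_1^*(y)|\ge\kappa_0n^{-5/8}\big)\ge\tfrac13 .$$

The proof is in Appendix A.4. If $F_0^*$ has a density bounded away from zero near $T(y)$, it follows that $\hat T-T(y)=O_P(n^{-5/8})$. A randomized trial cannot improve on $n^{-1/2}$, since it cannot reliably detect smooth changes of that size in $F_0^*$.

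## 6 Discussion and outlook

Full independence adds information exactly when the shape of the first stage depends on the rank. This requires confounding and an instrument with at least three values. Treatment choices then reveal which treated and untreated units are comparable, which a coin flip cannot do.

The gain comes from the restrictions in Setting 1, so it depends on rank similarity being correct. Large gains also require selection that is closely tied to the rank. Theorem 2 holds at each fixed law, its tuning sequences were chosen for the proof, and we have not studied finite samples. Covariates, treatments with more than two values, and the limit distribution of the record estimator remain open.

## References

Brown, B. W. and Newey, W. K. (1998). Efficient semiparametric estimation of expectations. *Econometrica* 66, 453–464.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

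Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. *Journal of Econometrics* 132, 491–525.

Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Annals of Statistics* 2, 267–277.

Feng, Q., Vuong, Q. and Xu, H. (2020). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association* 115, 231–240.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33, 105–157.

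Kook, L. and Pfister, N. (2024). Instrumental variable estimation of distributional causal effects. arXiv:2406.19986.

Poirier, A. (2017). Efficient estimation in models with independence restrictions. *Journal of Econometrics* 196, 1–22.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vuong, Q. and Xu, H. (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8, 589–610.

Wüthrich, K. (2019). A closed-form estimator for quantile treatment effects with endogeneity. *Journal of Econometrics* 210, 219–235.

## Appendix A: Proofs

The letter $K$ denotes a constant that may change from line to line, and $\|\cdot\|_P$ is the norm of $L^2(P)$. Let $\Pi$ be the orthogonal projection onto the space of overidentifying restrictions,
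$$\mathcal N:=\overline{\operatorname{span}}\{\xi_v\,g(Z):v\in(0,1),\ g\perp1,\ g\perp e_v\}\subset L^2(P).$$
Lemma 1 in Appendix B shows that $\chi_u=(\mathrm{Id}-\Pi)(\xi_ue_u)$.

For any $L$, put $\bar\psi:=\psi-\mathbb E\psi(Z)$ and $J_u:=\mathbb E[p_u(Z)\bar\psi(Z)]\in\mathbb R^L$. Then $|J_u|\le1$ and $|J_u-J_v|\le K_0|u-v|^\alpha$. The norm $|J_u|$ increases with $L$ and is eventually positive for each $u\in(0,1)$. By compactness, it is bounded away from zero on each compact subset of $(0,1)$, uniformly in large $L$.

### A.1 Proof of Theorem 1

**Step 1: The derivative along any path.** Let $P_t$, $t\downarrow0$, be a path in Setting 1 that is differentiable in quadratic mean at $P$ with score $s$. Let $F_{0,t},F_{1,t}$ be any associated CDFs. Differentiability gives $\mathbb E_tk-\mathbb Ek=t\,\mathbb E[sk]+o(t)$, uniformly over $|k|\le1$.

Put $\tilde F_d:=(1-t^2)F_{d,t}+t^2\Phi$, where $\Phi$ is the normal CDF, and $x_d:=F_d^*\circ\tilde F_d^{-1}$. For bounded $g$, consider
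$$k=(\mathbb 1(\tilde F_D(Y)\le\tau)-\tau)g(Z).$$
Then $\mathbb E_tk=O(t^2)$, and $k=(\mathbb 1(U\le x_D(\tau))-\tau)g(Z)$ holds $P$-almost surely. Hence $\mathbb Ek=-t\,\mathbb E[sk]+o(t)$, uniformly in $\tau$ and in $\|g\|_\infty\le K$.

Fix $u\in(0,1)$ and $L$ with $J_u\ne0$. Lemma 2 applies with $\eta=Kt$. It gives $x_d(\tau)-\tau\to0$ uniformly near $u$ and, whenever $\tau=\tau_t\to u$,
$$(x_0(\tau)-\tau)\langle1-p_\tau,g\rangle+(x_1(\tau)-\tau)\langle p_\tau,g\rangle=-t\,\mathbb E[s\xi_ug]+o(t).\tag{3}$$

For $\tau=u$ and bounded $g\perp\{1,e_u\}$, the left side vanishes. Such $g$ are dense in $\{1,e_u\}^\perp$, so $s\perp\mathcal N$. Solving (3) for $g=1$ and $g=e_\tau$ gives
$$\tau-x_d(\tau)=t\,\mathbb E\Big[s\xi_u\Big(1+\frac{d-\bar p_u}{\sigma_u}e_u\Big)\Big]+o(t)=t\,\mathbb E[s\,\mathrm{IF}_{d,u}]+o(t),$$
where the second equality uses $s\perp\mathcal N$ and Lemma 1.

Now let $u=F_d^*(y)$ and $\tau=\tilde F_d(y)$. Then $x_d(\tau)=u$, and $\tau\to u$ by monotonicity of $x_d$. Therefore
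$$F_{d,t}(y)-F_d^*(y)=t\,\mathbb E[s\,\mathrm{IF}_{d,u}]+o(t).$$
Applied to the constant path, this proves identification. In general it shows that $\mathrm{IF}_{d,u}$ is a gradient.

**Step 2: Least favorable paths.** Let $\gamma\in C_c^\infty(\Omega)$, and let $a$ be bounded with $\int_0^1a=0$. We construct a path in $\mathcal P$ with score $s=a(U)-s_\gamma$.

Put $\Sigma(v):=\int_0^v\sigma_u\,du$ and $\phi:=\Sigma^{-1}\circ(\Sigma+t\gamma)$, so that
$$\sigma_{\phi(v)}\phi'(v)=\sigma_v+t\gamma'(v).$$
For small $t$, $\phi$ is an increasing diffeomorphism of $[0,1]$ with Hölder derivative, and it is the identity outside the support of $\gamma$. As $t\to0$, we have $\phi'\to1$ and $(\phi(v)-v)/t\to\gamma(v)/\sigma_v$ uniformly.

Let $V:=U$ if $D=0$ and $V:=\phi^{-1}(U)$ if $D=1$. Under $P$, the density of $V$ given $Z$ is
$$w_t(v,\cdot)=1-p_v+p_{\phi(v)}\phi'(v).$$
Its mean $m_t(v)$ over $Z$ tends to $1$ uniformly, and
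$$w_t(v,\cdot)-m_t(v)=t\gamma'(v)e_{\phi(v)}+\sigma_v(\phi(v)-v)\int_0^1e'_{v+\theta(\phi(v)-v)}\,d\theta .$$
Composition with diffeomorphisms that tend to the identity in $C^1$ converges strongly to the identity on $L^2$. Hence $(w_t-m_t)/t\to(\gamma e)'$ in $L^2(dv\,dP_Z)$.

Let $\mu_t$ be the probability density proportional to $m_t(1+ta)$. Its normalizing constant is $1+o(t)$, so
$$(\mu_t-w_t)/t\to s\quad\text{in }L^2(dv\,dP_Z).\tag{4}$$

Define $P_t$ as follows. Draw $Z\sim P_Z$ and $V\sim\mu_t$ independently. Let $D=1$ with probability
$$p_{\phi(V)}(Z)\phi'(V)/\max\{w_t(V,Z),\tfrac12\}.$$
Set $Y=Q_0^*(V)$ if $D=0$, and $Y=Q_1^*(\phi(V))$ if $D=1$.

If $R_t$ is the CDF of $\mu_t$, then $P_t$ satisfies Setting 1 with CDFs $R_t\circ F_0^*$ and $R_t\circ\phi^{-1}\circ F_1^*$. Assumption 1 holds because $R_t$ is bi-Lipschitz and the treatment probability is a Lipschitz function of $p_v$ and $p_{\phi(v)}\phi'(v)$. This probability equals $p_v$ outside the support of $\gamma$, and tends to $p_v$ in $L^2(P_Z)$ uniformly in $v$. Thus Assumption 2 also holds for small $t$.

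By (4) and uniform integrability, the event $\{w_t(V,Z)<\frac12\}$ has probability $o(t^2)$ under both laws. On its complement $dP_t/dP=\mu_t/w_t$, and
$$\frac{\sqrt{\mu_t/w_t}-1}{t}=\frac{(\mu_t-w_t)/t}{\sqrt{w_t}\,(\sqrt{\mu_t}+\sqrt{w_t})}\to\frac s2\quad\text{in }L^2(dv\,dP_Z).$$
Finally, $w_t$ is bounded, and $s(V,Z)\to s(U,Z)$ in $L^2(P)$ by continuity of composition. So the path is differentiable in quadratic mean with score $s$.

**Step 3: Conclusion.** The scores from Step 2 form a linear space whose closure contains every $\mathrm{IF}_{d,u}$. This gradient is therefore the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that the limit law of any regular estimator is the centered normal law with the covariance of the efficient influence function, convolved with another law. Formula (2) follows from $\mathbb E[\chi_u\mid U]=0$ and $\mathbb E[\chi_u\chi_v]=G(u,v)$. ∎

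### A.2 Proof of Proposition 1

By Lemma 1, $G(u,u)$ is the squared distance from $\xi_ue_u$ to $\mathcal N$. It is at most $\|\xi_ue_u\|_P^2=u(1-u)$, with equality exactly when $\xi_ue_u\perp\mathcal N$. Since
$$\mathbb E[\xi_ue_u\,\xi_vg]=(u\wedge v-uv)\langle e_u,g\rangle,$$
this means $e_v=\pm e_u$ for all $v$. Continuity fixes the sign, which proves part 1.

For part 2, combine (1) with $2\gamma(u)^2\le\int_0^12|\gamma\gamma'|\le\mathcal E(\gamma)/\theta$. Part 3 is immediate from (1).

For part 4, note that $G(u,u)$ is the infimum of
$$\Big\|\xi_ue_u-\sum_j\xi_{v_j}\big(g_j-\langle g_j,e_{v_j}\rangle e_{v_j}\big)\Big\|_P^2$$
over finite families of ranks $v_j$ and centered functions $g_j$. Each of these expressions converges along $P_k$, so their infimum is upper semicontinuous. ∎

### A.3 Proof of Theorem 2

Write $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E)$. For a bounded function $g$ of one observation and $\delta\ge n^{-1/2}$, the bracketing maximal inequalities (van der Vaart, 1998, Corollary 19.35 and Lemma 19.36) give
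$$\begin{aligned}\mathbb E\sup_x|\mathbb G_n[\mathbb 1(U\le x)g]|&\le K\|g\|_\infty,\\ \mathbb E\sup_{|x-x'|\le\delta}|\mathbb G_n[\mathbb 1(x<U\le x')g]|&\le K\|g\|_\infty\sqrt{\delta\log n}.\end{aligned}\tag{5}$$
Summing over coordinates extends both bounds to $g\bar\psi$, uniformly in $L$. We also use that $L^Kh^\alpha\to0$ and $n^{-\epsilon}=o(h^K)$ for all $K,\epsilon>0$.

Let $I'\subset(0,1)$ be a compact interval with $I$ in its interior. Define $f_\tau$ and $r$ like $\hat f_\tau$ and $\hat r$, with $\xi,J,\bar\psi$ in place of their estimates.

**Step 1: The alignment.** Put $x_d:=F_d^*\circ\tilde F_d^{-1}$. Then $\tilde U_i\le\tau$ if and only if $U_i\le x_{D_i}(\tau)$. Let
$$\hat M_\tau:=\mathbb P_n[\hat\xi_\tau\hat\psi],\qquad M_\tau:=\mathbb P_n[\xi_\tau\bar\psi].$$
By construction $|\mathbb P_n\hat\xi_\tau|\le1/n$, so $\hat M_\tau=\mathbb P_n[\hat\xi_\tau\bar\psi]+O(1/n)$. The ordering by $U_i$ is admissible in Definition 3. Hence (5) gives
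$$\sup_\tau\big(|\hat M_\tau|+|M_\tau|\big)=O_P(n^{-1/2}).\tag{6}$$

By (5) and (6), with probability tending to one, Lemma 2 applies with $\eta=n^{-1/2}\log n$. Call $\tau$ *strong* if $|J_\tau|\ge\eta^b$, with $b$ from that lemma. For large $n$, every $\tau$ in a neighborhood of $I'$ is strong. Lemma 2(b) and the second bound in (5) give, uniformly over strong $\tau$ and for some $\epsilon>0$,
$$\begin{aligned}\tau-x_d&=\mathbb P_n\xi_\tau-(d-\bar p_\tau)(x_1-x_0)+O_P(n^{-1/2-\epsilon}),\\ \hat M_\tau&=M_\tau+J_\tau(x_1-x_0)+O_P(n^{-1/2-\epsilon}).\end{aligned}\tag{7}$$
Here $x_d=x_d(\tau)$. They also give $\mathbb P_n|\hat\xi_\tau-\xi_\tau|=O_P(n^{-\epsilon})$ uniformly over strong $\tau$.

**Step 2: The estimated coefficients.** By (5) and Lemma 2(a), uniformly in $\tau\in[h,1-h]$,
$$2h\hat J_\tau=\int_{x_1(\tau-h)}^{x_1(\tau+h)}J_v\,dv+O_P(n^{-1/2})=\int_{\tau-h}^{\tau+h}J_v\,dv+O_P(\eta^{\alpha/2}).$$
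Thus $\hat J_\tau-J_\tau=O_P(h^\alpha)$ on this range, which contains $t_1,\ldots,t_L$ for large $n$. In the same way, Lemma 2(b) gives $\hat p_\tau-\bar p_\tau=O_P(h^\alpha)$ on $I'$.

We claim that, uniformly in $j,k,l$,
$$\mathbb P_n\hat r_{jkl}=\mathbb P_nr_{jkl}+O_P(h^\alpha n^{-1/2}),\qquad\mathbb P_n|\hat r_{jkl}-r_{jkl}|=O_P(h^\alpha).\tag{8}$$
Suppress the index $t_j$. By (6),
$$\mathbb P_n\hat r_{jkl}=J_k\hat M_l-J_l\hat M_k+O_P(h^\alpha n^{-1/2}).$$
If $t_j$ is strong, insert (7); the term $J(x_1-x_0)$ cancels in the determinant. Otherwise $|J|<\eta^b$, and by (6), replacing $\hat M$ with $M$ costs $O_P(\eta^bn^{-1/2})$. This proves the first bound. The second follows in both cases from
$$\mathbb P_n|\hat r_{jkl}-r_{jkl}|\le K|\hat J-J|+K|J|\,\mathbb P_n|\hat\xi-\xi|+O_P(n^{-1/2}).$$

Since $|J_\tau|$ is bounded below on $I'$, we similarly have, uniformly on $I'$,
$$\mathbb P_n\hat f_\tau=\mathbb P_nf_\tau+(x_1-x_0)+O_P(h^\alpha n^{-1/2}),\qquad\mathbb P_n|\hat f_\tau-f_\tau|=O_P(h^\alpha).\tag{9}$$

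For $g\in L^2(P)$, let $\beta(g)$ minimize $\|g-\beta^\top r\|_P^2+|\beta|^2/L$, and put $\Pi_ng:=\beta(g)^\top r$. The map $\Pi_n$ is a linear contraction. Comparison with $\beta=0$ gives
$$|\beta(g)|\le L^{1/2}\|g\|_P,\qquad\|\Pi_ng\|_\infty\le KL^2\|g\|_P.\tag{10}$$

With probability tending to one, all functions in (8) and (9) are uniformly bounded. By (5), (8) and (9), the matrix $\mathbb P_n[\hat r\hat r^\top]$ and the vector $\mathbb P_n[\hat r\hat f_\tau]$ are therefore within $O_P(L^Kh^\alpha)$ of $\mathbb E[rr^\top]$ and $\mathbb E[rf_\tau]$. The ridge inverses have norm at most $L$. It follows that
$$\sup_{\tau\in I'}|\hat\beta_\tau-\beta(f_\tau)|=O_P(L^Kh^\alpha).$$
Also, $\mathbb P_n\hat f_\tau$ and $\mathbb P_nr$ are $O_P(L^Kn^{-1/2})$ by (6).

For $\tau=\tilde F_d(y)$ we have $F_d^*(y)=x_d(\tau)$. Insert (7)–(9) in the definition of $\hat F_d$. The misalignment $x_1-x_0$ cancels, and uniformly over $\tau\in I'$,
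$$\sqrt n\big(\hat F_d(y)-F_d^*(y)\big)=\mathbb G_n\xi_\tau+(d-\bar p_\tau)\,\mathbb G_n(f_\tau-\Pi_nf_\tau)+o_P(1).\tag{11}$$
If $u=F_d^*(y)\in I$, then monotonicity of $x_d$ and Lemma 2(b) give $\tau\in I'$ and $|\tau-u|\le3\eta^{1-b}$.

**Step 3: The limiting influence function.** The entries $r_{jkl}$ do not depend on $n$ and belong to $\mathcal N$. For fixed $j$, the functions $J_{t_j,k}\bar\psi_l-J_{t_j,l}\bar\psi_k$, with $k,l\ge1$, span the kernel of $\langle\cdot,e_{t_j}\rangle$ in $\operatorname{span}\{\bar\psi_l:l\ge1\}$. This kernel is dense in $\{1,e_{t_j}\}^\perp$. Since the $t_j$ are dense and $e$ is continuous, the $r_{jkl}$ span a dense subspace of $\mathcal N$.

Comparison with any fixed finite combination of them gives $\limsup_n\|g-\Pi_ng\|_P\le\|g-\Pi g\|_P$. As $\Pi_ng\in\mathcal N$, Pythagoras' theorem yields $\Pi_ng\to\Pi g$.

For fixed $u$, the function $f_u$ converges in $L^2(P)$, as $L\to\infty$, to some $\xi_uw(Z)$ with $w\perp1$ and $\langle w,p_u\rangle=1$. Then $\xi_u(w-e_u/\sigma_u)\in\mathcal N$. By Lemma 1,
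$$f_u-\Pi_nf_u\to\chi_u/\sigma_u\quad\text{in }L^2(P).\tag{12}$$

**Step 4: Equicontinuity.** We have
$$\mathbb G_nf_\tau=\sum_{l\le L}J_{\tau,l}|J_\tau|^{-2}\,\mathbb G_n[\xi_\tau\bar\psi_l].$$
The coefficients are bounded and Hölder on $I'$, uniformly in large $n$. Each process in the sum is asymptotically equicontinuous, and by (5) its expected supremum is at most $K\|\psi_l\|_\infty$. Hence $\mathbb G_nf_\tau$ is asymptotically equicontinuous, as is $\mathbb G_n\xi_\tau$.

For $q>2$, Rosenthal's inequality and (10) give
$$\mathbb E|\mathbb G_n\Pi_n(f_\tau-f_v)|^q\le K_q(1+n^{1-q/2}L^{2q})\|f_\tau-f_v\|_P^q\le K_q|\tau-v|^{q\alpha/2}.$$
For large $q$, Kolmogorov's criterion shows that the continuous processes $\mathbb G_n\Pi_nf_\tau$ are tight.

We may therefore replace $\tau$ by $u$ in (11). Together with (12) and the central limit theorem, this proves the expansion in part 1, and part 2. Regularity follows from van der Vaart (1998, Lemma 25.23). If $I\cap\Omega=\emptyset$, the second process in (11) converges to zero on $I$, which gives part 3.

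It remains to treat $\widehat{\mathrm{IF}}_{d,y}$. By Steps 1 and 2, it differs from $\xi_\tau+(d-\bar p_\tau)(f_\tau-\Pi_nf_\tau)$ by $o_P(1)$ in empirical mean square. We may again replace $\tau$ by $u$, using (5), (10) and $|\tau-u|\le3\eta^{1-b}$. Markov's inequality and (12) complete the proof. ∎

### A.4 Proof of Theorem 3

**Upper bound.** All bounds below are uniform over $\mathcal T$. Put $u:=F_1^*(y)$ and $w:=m/n\asymp n^{-1/4}$. Condition on the sorted instruments. Then $C_1<\dots<C_n$ are fixed, and the $U_i$ are independent and uniform.

*The window.* Let $k^*$ be the first index with $C_{k^*}>u$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, $k^*/n$ is bounded away from $0$ and $1$ and
$$\frac{|i-k^*|}{2Bn}\le|C_i-u|\le\frac{2B|i-k^*|}{n}\quad\text{whenever }|i-k^*|\ge m/2.\tag{13}$$
The index $k$ is the first with $u<U_k\le C_k$. By (13) and $mw\to\infty$, it lies in $[k^*,k^*+m]$ with probability tending to one. Thus $(i_-,i_+)$ takes one of two values determined by the instruments, and it suffices to treat each as fixed. Both satisfy
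$$k^*-3m<i_-\le k^*-m,\qquad k^*+m<i_+\le k^*+3m .$$

Put $\overline U_i:=F_1^*(\overline Y_i)$ and $\underline U_i:=F_0^*(\underline Y_i)$. Monotonicity of the thresholds gives $\overline U_i\le C_i\le\underline U_i$. With probability tending to one, some index in $(k^*-4m,k^*-3m]$ has its rank in $[u-9Bw,u-8Bw]$. By (13), that unit is treated. The symmetric statement holds on the right. Hence all $\overline U_i$ and $\underline U_i$ with $i_-<i\le i_+$ lie in
$$W:=[u-9Bw,u+9Bw].$$

*The two scales.* Let $\mathbb F_0$ and $\mathbb F_1$ be the empirical CDFs of $(U_i)_{i\le i_-}$ and $(U_i)_{i>i_+}$. The selection rule gives
$$R_0(t)=\mathbb F_0(F_0^*(t))\ \text{ if }F_0^*(t)\ge C_{i_-},\qquad R_1(t)=\mathbb F_1(F_1^*(t))\ \text{ if }F_1^*(t)\le C_{i_+}.\tag{14}$$
Put $\Delta_d:=\mathbb F_d(u)-u$. The maximal inequality for intervals, with envelope $\mathbb 1_W$, yields
$$\sup_{v\in W}|\mathbb F_d(v)-v-\Delta_d|=O_P(\sqrt{w/n})=O_P(n^{-5/8}).\tag{15}$$

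*The records.* The variables
$$\zeta_i:=\overline U_i+\mathbb 1(\overline U_i<U_i\le C_i)-C_i$$
are martingale differences with conditional variances at most $C_i-\overline U_i$. Moreover,
$$\mathbb E[\overline U_{i+1}-\overline U_i\mid U_1,\ldots,U_{i-1}]=\tfrac12(C_i-\overline U_i)^2 .$$
Condition on $U_1,\ldots,U_{i_-}$, on the event $\overline U_{i_-+1}\in W$. Summing over the window, the left side telescopes, so $\sum_i\mathbb E(C_i-\overline U_i)^2\le Kw$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le\sum_i\mathbb E(C_i-\overline U_i)\le K\sqrt{mw}.$$
The average of the $\zeta_i$ is thus $O_P(m^{-3/4}w^{1/4})=O_P(n^{-5/8})$. The same argument, run backwards, applies to $\underline U_i-\mathbb 1(C_i<U_i<\underline U_i)-C_i$.

Let $\bar C$ be the average threshold in the window. With (14) and (15), we obtain
$$A_d=\bar C+\Delta_d+O_P(n^{-5/8}),\qquad d=0,1.$$
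Also $R_1(y)=u+\Delta_1$. Therefore, uniformly over $t$ with $|F_0^*(t)-u|\le w/(2B)$,
$$(R_0(t)-A_0)-(R_1(y)-A_1)=F_0^*(t)-u+O_P(n^{-5/8}).$$
The left side is nondecreasing in $t$, the function $F_0^*$ is continuous, and $n^{-5/8}=o(w)$. The upper bound follows.

**Lower bound.** By translation, take $y=1/2$. For a small constant $\kappa>0$, put
$$w:=n^{-1/4},\quad\delta:=\kappa n^{-5/8},\quad N:=\lceil\sqrt n\rceil,\quad g(v):=\delta\big(1-|v-\tfrac12|/w\big)_+ .$$
For the indices $j$ with $g(j/N)>0$, let $\epsilon_j:=8Ng(j/N)$ and $\Lambda_j(z):=(1-|Nz-j|)_+$. Then $\max_j\epsilon_j\to0$ and
$$\sum_j\epsilon_j^2\le KwN^3\delta^2\le K\kappa^2 .\tag{16}$$

*Two mixtures.* Let $Z$ be uniform on $[0,1]$. For $\theta_j,\beta_j\in[0,1]$, define
$$c_{\theta,\beta}(z):=z+\frac1{8N}\sum_j\big(\theta_j+\beta_j(Nz-j)\big)\Lambda_j(z).$$
Its slope lies in $[\frac12,\frac32]$, so it is an admissible threshold. In both mixtures $Q_1^*(v)=v$, all coefficients are independent, and the $\beta_j$ are uniform on $[0,1]$.

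- In the first mixture, $Q_0^*(v)=v$ and $\theta_j$ is uniform on $[0,1]$.
- In the second, $Q_0^*(v)=v+g(v)$ and $\theta_j$ is uniform on $[0,1-\epsilon_j]$.

The values of $T(1/2)$ are $1/2$ and $1/2+\delta$. We may give the estimator a Poisson number of observations with mean $2n$, since that number exceeds $n$ with probability tending to one. Let $d_H$ denote the Hellinger distance. We show that the two mixtures are within distance $K\kappa+o(1)$.

*Reduction to a gap.* For a vector $\epsilon'$ with $0\le\epsilon_j'\le\epsilon_j$, define a law $\mathbb Q_{\epsilon'}$ as follows. Draw $\theta_j$ uniformly on $[0,1-\epsilon_j']$ and $\beta_j$ as before. Then draw Poisson points of intensity $2n$ in the unit square, treated ones below $c_{\theta,\beta}$ and untreated ones above $c_{\theta+\epsilon',\beta}$. The first mixture is $\mathbb Q_0$.

Given the coefficients, the second mixture differs from $\mathbb Q_\epsilon$ in two ways. First, its untreated intensity is $2n/(1+g')$, a relative change of $O(\delta/w)$ on an area $O(w)$. Second, its gap between the groups is $g(c_{\theta,\beta}(z))$ instead of $\sum_jg(j/N)\Lambda_j(z)$. These gaps differ by $O(\delta/(wN))$ on an interval of length $O(w)$.

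For Poisson processes with intensities $\lambda,\lambda'$, we have $d_H^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. By convexity, the squared distance between the second mixture and $\mathbb Q_\epsilon$ is at most
$$K(n\delta^2/w+n\delta/N)=K\kappa^2+o(1).$$

*Closing the gap.* We pass from $\mathbb Q_\epsilon$ to $\mathbb Q_0$ by setting first the odd and then the even $\epsilon_j$ to zero. For the first move, condition on the even coefficients. The strips $\{\Lambda_j>0\}$ with odd $j$ are then independent, and the law outside them does not change.

In strip $j$, let $\ell_d(z)$ be the boundary of group $d$ with its $j$th term removed. Represent a point $(z,t)$ of that group by
$$x=Nz-j,\qquad v=8N(t-\ell_d(z))/\Lambda_j(z).$$
Points with $v\notin[-1,2]$ are independent of the rest, and their law does not change. The other points have the law $\mathbb S_{\epsilon_j}$ of Lemma 3 before the move and $\mathbb S_0$ after it, with $\nu=n/(4N^2)$.

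By Lemma 3, subadditivity of $d_H^2$ over products, convexity and (16), this move has squared distance at most $K\kappa^2$. The same argument applies to the even indices.

*Conclusion.* For small $\kappa$ and large $n$, the total variation distance between the two mixtures is below $1/4$. No estimate has rank error below $\delta/4$ under both choices of $F_0^*$. Hence under one of the mixtures, and so under one of its components, the error is at least $\delta/4$ with probability at least $3/8-o(1)$. This proves the claim with $\kappa_0=\kappa/4$. ∎

## Appendix B: Auxiliary results

**Lemma 1.** For $P\in\mathcal P$ and $u\in(0,1)$, $\chi_u=(\mathrm{Id}-\Pi)(\xi_ue_u)$.

*Proof.* Let $\mathcal L$ be the space of square integrable $s(U,Z)$ with $\mathbb E[s\mid U]=\mathbb E[s\mid Z]=0$. It contains $\mathcal N$, $\xi_ue_u$ and every $s_\gamma$. For $s\in\mathcal L$, put $S_v:=\int_0^vs(x,\cdot)\,dx$. Then $S_0=S_1=0$, $S_v\perp1$, and
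$$\mathbb E[s\,\xi_vg]=\langle S_v,g\rangle .$$
Thus $s\perp\mathcal N$ if and only if $S_v=\gamma(v)e_v$ for some function $\gamma$. This holds for every $s_\gamma$ with $\gamma\in\mathcal H$.

Conversely, suppose that $S=\gamma e$. Then $\gamma=\langle S,e\rangle$ is continuous and tends to zero at $0$ and $1$. On the open set $O:=\{\gamma\ne0\}$, both $\gamma=\pm\|S\|$ and $e=S/\gamma$ are locally $H^1$. Hence $O\subseteq\Omega$ and
$$\int_O(\gamma'^2+\omega^2\gamma^2)\le\|s\|_P^2 .$$
The truncations $\operatorname{sgn}(\gamma)(|\gamma|-\epsilon)_+$ have compact support in $O$, so mollification shows that they belong to $\mathcal H$. As $\epsilon\downarrow0$, they converge to $\gamma$ uniformly and, by dominated convergence, in the norm of $\mathcal H$. So $\gamma\in\mathcal H$, and $s=s_\gamma$ because both have the primitive $S$.

The orthogonal complement of $\mathcal N$ in $\mathcal L$ is therefore $\{s_\gamma:\gamma\in\mathcal H\}$. The claim follows from
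$$\mathbb E[s_\gamma\xi_ue_u]=\gamma(u)=\mathbb E[s_\gamma\chi_u].\qquad∎$$

**Lemma 2.** Let Assumption 1 hold and put $b:=\alpha^2/5$. Let $x_0,x_1:[0,1]\to[0,1]$ be continuous and nondecreasing, with $x_d(0)=0$. Suppose that for all $\tau$,
$$|P(U\le x_D(\tau))-\tau|\le\eta,\qquad|\mathbb E[\mathbb 1(U\le x_D(\tau))\bar\psi]|\le\eta .$$
There are $K,\eta_0>0$, depending only on $K_0$ and $\alpha$, such that the following holds for $0<\eta\le\eta_0$, all $\tau$ and $d=0,1$.

(a) $\big|\int_\tau^{x_d(\tau)}J_v\,dv\big|\le K\eta^{\alpha/2}$.

(b) If $|J_\tau|\ge\eta^b$, then $|x_d(\tau)-\tau|\le3\eta^{1-b}$. Moreover, for $g\in L^2(P_Z)$,
$$\mathbb E[(\mathbb 1(U\le x_D(\tau))-\tau)g]=(x_0(\tau)-\tau)\langle1-p_\tau,g\rangle+(x_1(\tau)-\tau)\langle p_\tau,g\rangle$$
up to an error of at most $K\|g\|\eta^{1+\alpha/2}$.

*Proof.* Independence of $U$ and $Z$ gives
$$\mathbb E[(\mathbb 1(U\le x_D)-\tau)g]=\int_\tau^{x_0}\langle1-p_v,g\rangle\,dv+\int_\tau^{x_1}\langle p_v,g\rangle\,dv.\tag{17}$$
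The second hypothesis therefore reads $|\int_{x_0(\tau)}^{x_1(\tau)}J|\le\eta$.

Fix $\tau$ and put $N:=\lceil\eta^{-1/2}\rceil$. Choose $0=\tau_0\le\dots\le\tau_N=\tau$ so that every interval $E_{dj}:=[x_d(\tau_{j-1}),x_d(\tau_j)]$ has length at most $2/N$. The integrals of $J$ over $E_{0j}$ and $E_{1j}$ differ by at most $2\eta$. By Hölder continuity,
$$0\le\int_{E_{dj}}|J|-\Big|\int_{E_{dj}}J\Big|\le K|E_{dj}|N^{-\alpha}.$$
Summing over $j$ gives
$$\Big|\int_{x_0(\tau)}^{x_1(\tau)}|J|\Big|\le2N\eta+KN^{-\alpha}\le K\eta^{\alpha/2}.$$

The number $P(U\le x_D(\tau))$ lies between $x_0(\tau)$ and $x_1(\tau)$, and it is within $\eta$ of $\tau$. Let $S$ be the smallest interval containing $x_0(\tau)$, $x_1(\tau)$ and $\tau$. Then $|S|\le|x_1-x_0|+\eta$ and $\int_S|J|\le K\eta^{\alpha/2}$. This proves (a).

For (b), put $\rho:=(\eta^b/(2K_0))^{1/\alpha}$. Then $|J_v-J_\tau|\le|J_\tau|/2$ whenever $|v-\tau|\le\rho$. If $S$ contained a point at distance $\rho$ from $\tau$, we would have
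$$\int_S|J|\ge\rho\,\eta^b/2\ge\eta^{2\alpha/5}/K,$$
which is impossible for small $\eta$. Hence $S\subseteq[\tau-\rho,\tau+\rho]$, and
$$\eta\ge\Big|\int_{x_0}^{x_1}J\Big|\ge\tfrac12|x_1-x_0|\,|J_\tau| .$$
It follows that $|S|\le3\eta^{1-b}$. The expansion follows from (17), Assumption 1 and $(1-b)(1+\alpha)\ge1+\alpha/2$. ∎

**Lemma 3.** Let $0<\nu\le1$ and $0\le\epsilon\le1/2$. Take two independent Poisson processes of points $(x,v)\in[-1,1]\times[-1,2]$, each with intensity $\nu(1-|x|)$. Independently draw $(\theta,\beta)$ uniformly from $[0,1-\epsilon]\times[0,1]$. Keep the points of the first process with $v\le\theta+\beta x$, and those of the second with $v>\theta+\epsilon+\beta x$. The law $\mathbb S_\epsilon$ of the two retained sets satisfies
$$d_H^2(\mathbb S_0,\mathbb S_\epsilon)\le K\epsilon^2$$
for a universal constant $K$.

*Proof.* We take densities and expectations with respect to the two unrestricted processes. The discarded regions have total intensity $\nu(3+\epsilon)$, whatever the value of $(\theta,\beta)$.

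Add the point $(0,0)$ to the first set and $(0,1)$ to the second. These encode the constraint $0\le\theta\le1-\epsilon$. For each pair $\pi$ of a point $(x,v)$ from the first set and a point $(x',v')$ from the second, put $a_\pi:=v'-v$ and $b_\pi:=x-x'$. Let
$$X(\beta):=\min_\pi(a_\pi+b_\pi\beta),\qquad A(\eta):=\int_0^1(X(\beta)-\eta)_+\,d\beta .$$
Given $\beta$, the values of $\theta$ compatible with the two sets form an interval of length $(X(\beta)-\epsilon)_+$. So $\mathbb S_\epsilon$ has density
$$e^{\nu(3+\epsilon)}(1-\epsilon)^{-1}A(\epsilon).$$
Since $A\le1$ and the prefactor is smooth, it suffices to show $\mathbb E(\sqrt{A(0)}-\sqrt{A(\epsilon)})^2\le K\epsilon^2$.

Let $\ell(\eta)$ be the length of $\{\beta\in[0,1]:X(\beta)>\eta\}$. Then $A'=-\ell$ almost everywhere. With $0/0:=0$, the Cauchy–Schwarz inequality gives
$$\big(\sqrt{A(0)}-\sqrt{A(\epsilon)}\big)^2\le\frac\epsilon4\int_0^\epsilon\frac{\ell(\eta)^2}{A(\eta)}\,d\eta.\tag{18}$$

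Fix $\eta$. Split $\{X>\eta\}$ into intervals of lengths $\ell_\pi\le1$ on which the pair $\pi$ attains the minimum. Let $A_\pi$ be the contribution of this interval to $A(\eta)$.

On its interval, the affine function $a_\pi-\eta+b_\pi\beta$ is nonnegative. Its maximum there is at least $|b_\pi|\ell_\pi$, and also at least $(|a_\pi-\eta|-|b_\pi|)\ell_\pi$. Averaging these bounds with weights $2/3$ and $1/3$ shows that the maximum is at least $(|a_\pi-\eta|+|b_\pi|)\ell_\pi/3$. Consequently,
$$A_\pi\ge\ell_\pi^2(|a_\pi-\eta|+|b_\pi|)/6 .$$
Another application of the Cauchy–Schwarz inequality gives
$$\frac{\ell(\eta)^2}{A(\eta)}\le\sum_\pi\frac{\ell_\pi^2}{A_\pi}\le\sum_\pi\frac6{|a_\pi-\eta|+|b_\pi|}.$$

The pair of added points contributes at most $12$. For the other pairs, the mean measure of $(a_\pi,b_\pi)$ has a bounded density and bounded support. Since $1/(|a|+|b|)$ is locally integrable in the plane, the expected sum is bounded uniformly in $\eta\le1/2$. Inserting this in (18) proves the lemma. ∎
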